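# Single-Path Routing, Channel Assignment, and Scheduling within a Factor O(log log n) in Geometric Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study throughput maximization in multi-channel multi-radio wireless networks when each source-destination pair must use one path and the rates must obey a fairness constraint. Al-Ayyoub and Gupta gave randomized algorithms for this problem whose ratios grow as $\log n$ on $n$ nodes. We reduce this dependence to $\log\log n$, deterministically, for unit-disk networks in the plane with uniform link capacity. Under secondary (802.11-based) interference with dynamic channel assignment, our ratio is $O(\log\log n)$ for any numbers of channels and interfaces. Under physical interference with uniform power, path-loss exponent above two and a constant noise margin, the ratio has a further factor determined by the link lengths and the numbers of channels and interfaces. The main tool is a new rounding theorem, which also gives an $O(\log\log n)$-approximation for congestion minimization in undirected planar graphs.

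**Index Terms**—Wireless networks, single-path routing, approximation algorithms, planar graphs.

## 1 Introduction

How much traffic can a wireless network carry if no flow may be split? To answer this, one must choose a path and a rate for each source-destination pair, assign channels to the transmissions, and schedule them without interference. This is the single-path version of the joint routing, channel assignment, and scheduling (JRCAS) problem.

For pairwise interference and uniform link capacity, Al-Ayyoub and Gupta [1, Theorem 9] gave a randomized $O(DI_{\max}\log n)$-approximation. Here $I_{\max}$ is the largest number of interfaces at a node, and $D$ bounds the number of links of one path that interfere with a given link. Their bounds for physical interference [1, Theorems 10 and 11] also carry a factor $\log n$.

The logarithm comes from choosing the paths independently at random [17]. A sharper analysis of that step saves only a factor $\log\log n$. On arbitrary directed networks no efficient algorithm does much better, under a standard complexity assumption (Section 2). However, the usual wireless models, including the one simulated in [1], place the nodes in the plane and join those within a common range. We show that in such networks the dependence on $n$ drops exponentially. Our contributions, all for uniform link capacity, are as follows.

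- For pairwise interference (Section 4), we give a deterministic $O(\log\log n)$-approximation on unit-disk networks, and on a class of quasi-unit-disk networks. It covers the secondary model and every other model that is local in the sense of Definition 2 with constant parameters. The ratio does not depend on $D$, on the numbers of channels and interfaces, or on the fairness parameter.
- For physical interference on unit-disk networks with uniform power and a noise margin (Section 5), we obtain the ratio $O(\min\{\Delta^2,\ g(L)\lceil K/I_{\min}\rceil\}\log\log n)$. Here $\Delta$ is the range divided by the smallest node distance, $g(L)$ is the number of length classes, $K$ is the number of channels, and $I_{\min}$ is the smallest number of interfaces at a node.

Both rest on a result about wired networks.

- In an undirected planar graph, fractional unit flows with total load $y(e)$ can be replaced by single paths with load $O(\log\log n)\,(y(e)+1)$, for polynomially many pairs (Section 3). We know of no earlier bound for all planar graphs that beats the $O(\log n/\log\log n)$ of randomized rounding.

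## 2 Models, Problem Statement, and Related Work

**Network Model.** The network is a directed graph $G=(V,E)$ with $n\ge4$ nodes. Every link has capacity one. There are $K$ orthogonal channels, and node $u$ has $I(u)\ge1$ interfaces. We write $N(u)$ for the set of links entering or leaving $u$. Logarithms are to base two, and polynomial time means polynomial in the input size and $K$.

*Definition 1:* (Geometric Network; Cells.) Fix a constant $\sigma$ with $1/\sqrt2<\sigma\le1$. A network is *geometric* if its nodes are distinct given points in the plane, the reverse of every link is a link, all links have length at most one, and any two nodes within distance $\sigma$ are linked. The case $\sigma=1$ is a *unit-disk network*.

Fix a rational constant $\delta>0$ with $2\delta^2+1/2\le\sigma^2$. We partition the plane into a grid of squares of side $\delta$, called *cells*. □

**Interference Models.** An interference model specifies which sets of links are *interference-free*, that is, may be active together on one channel.

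*Definition 2:* (Local Model.) For $q,\lambda\ge1$, a model is *$(q,\lambda)$-local* if

(a) an interference-free set has at most $q$ links with senders in any one cell, and

(b) every set of links whose senders are pairwise more than $\lambda$ apart is interference-free. □

In the secondary model, two links conflict when an endpoint of one equals or is adjacent to an endpoint of the other. On a geometric network this model is $(1,3)$-local. The protocol model with a constant interference range greater than one is also local with constant parameters.

**Time Slots.** A schedule is a finite sequence of slots. In each slot, every channel carries an interference-free set of links, and node $u$ takes part in at most $I(u)$ transmissions. Interfaces may change channels between slots (dynamic assignment). The *utilization* of a link is its average number of transmissions per slot, over all channels together.

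**Single-Path JRCAS Problem.** We are given $m\le n^2$ pairs $(s_i,d_i)$ with $s_i\ne d_i$, and a fairness parameter $\psi\in[0,1]$. We must choose a schedule, rates $F_i\ge0$ with $F_i\ge\psi F_{i'}$ for all $i,i'$, and one path for each pair of positive rate. The utilization of each link must be at least the total rate of the paths using it. The objective is to maximize $\sum_iF_i$, and OPT denotes the optimum.

**Related Work.** Kumar et al. [14] introduced the approach of solving a linear program with local interference constraints and then scheduling greedily. Later work improved the guarantees for graph-based interference [19, 20] and physical interference [9, 10]. These algorithms split flows over many paths. The closest work on single paths is [1].

Some restriction on the network is needed for our bounds. Take no conflicts, $K=1$, ample interfaces and $\psi=1$. Then OPT equals $m$ divided by the minimum edge congestion of a routing of all pairs. In directed graphs this congestion is hard to approximate within $\Omega(\log n/\log\log n)$, unless NP has randomized $n^{O(\log\log n)}$-time algorithms [7].

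In undirected planar graphs, a constant fraction of the fractionally routable pairs can be routed with constant congestion [5, 18]. The other pairs are abandoned, which the fairness constraint forbids whenever $\psi>0$. Routing all pairs with constant congestion is possible in special classes, such as series-parallel graphs [6].

We use several known ideas: face potentials for planar flows [11], conditional expectations [16], hierarchies of sparse covers [2, 3, 12], and the rule "take the first center within a threshold distance" [4]. Our use of covers at every scale resembles Lipschitz extension arguments [15]. The threshold $1/\sqrt2$ is familiar from quasi-unit-disk graphs [13]. The new step is to set the threshold distances separately for each pair and location, so that only a constant number of relevant pairs change center across any edge at any scale.

## 3 Single-Path Routing in Planar Graphs

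In this section, $H$ is a simple undirected planar graph with $n$ vertices. There are $m$ pairs, and pair $i$ has a rational unit flow $x_i$ from its source to its destination. We orient the edges arbitrarily, so $x_i(e)$ is a signed number. Let $x(e)=(x_1(e),\dots,x_m(e))$ and $y(e)=\|x(e)\|$. All norms are $\ell_1$ norms.

**Overview of the Approach.** Rounding the flows amounts to choosing a vector for each face. Random thresholds give a choice that is good on the scale of $\log(nm)$ steps in the dual graph. We then repair it on the $O(\log\log(nm))$ smaller dyadic scales, and each scale adds a constant to the congestion.

**Preprocessing.** We treat components separately, so let $H$ be connected. We cancel flow cycles, which does not increase $y$ and gives $|x_i(e)|\le1$. We then replace each edge $e$ by $\lfloor y(e)\rfloor+1$ parallel edges that share its flows equally. From now on $\|x(e)\|\le1$ for every edge.

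Embed this multigraph in the plane. It has $M=O(nm)$ faces. Let $\operatorname{dist}$ be the hop distance in the dual graph.

**Face Potentials.** Write $a_e$ and $b_e$ for the faces to the left and right of edge $e$. The circulations of a connected plane graph are exactly the functions $e\mapsto p(b_e)-p(a_e)$, where $p$ is a real function on the faces. Each $x_i$ differs by a circulation from a unit flow along a single path. Hence we can compute vectors $\phi(a)\in\mathbb Q^m$ with
$$x(e)\equiv\phi(b_e)-\phi(a_e),$$
where $\equiv$ denotes congruence modulo $\mathbb Z^m$.

For each ordered pair of faces $a,b$, fix a shortest dual path from $a$ to $b$. Let $x[a,b]$ be the sum of $\pm x(e)$ over the edges it crosses, with the plus sign for a crossing from left to right. Then
$$\|x[a,b]\|\le\operatorname{dist}(a,b),\qquad x[a,b]\equiv\phi(b)-\phi(a).\tag{1}$$

*Definition 3:* (Lifting.) A *lifting* assigns to each face $a$ a vector $\xi(a)\equiv\phi(a)$. Its *flow* is
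$$z(e)=x(e)+\xi(a_e)-\xi(b_e).\tag{2}$$
□

Each $z_i$ is integral and differs from $x_i$ by a circulation. It is therefore a unit flow for pair $i$, and its support contains a path for that pair. We seek a lifting for which every $z(e)$ has few nonzero coordinates.

### 3.1 A Lifting for Large Distances

Choose $\theta_1,\dots,\theta_m$ independently and uniformly in $[0,1)$. Let $\xi_i^*(a)$ be the unique number in $[\theta_i,\theta_i+1)$ that differs from $\phi_i(a)$ by an integer.

*Lemma 1:* In deterministic polynomial time, one can fix the $\theta_i$ so that all faces $a,b$ satisfy
$$\|\xi^*(a)-\xi^*(b)\|\le3\operatorname{dist}(a,b)+2\log M.$$

*Proof:* Let $X_i^{ab}=|\xi_i^*(a)-\xi_i^*(b)|\in[0,1]$, and let $t$ be the fractional part of $\phi_i(b)-\phi_i(a)$. The difference $\xi_i^*(b)-\xi_i^*(a)$ equals $t$ with probability $1-t$, and $t-1$ with probability $t$. By (1),
$$\mathbf E[X_i^{ab}]=2t(1-t)\le2\min\{t,1-t\}\le2|x_i[a,b]|.$$
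Independence gives $\mathbf E\prod_i(1+X_i^{ab})\le\exp(2\operatorname{dist}(a,b))\le8^{\operatorname{dist}(a,b)}$. Thus
$$\Psi=\sum_{a,b}8^{-\operatorname{dist}(a,b)}\prod_i(1+X_i^{ab})$$
has expectation at most $M^2$.

The range of each $\theta_i$ splits into at most $M+1$ intervals on which $\xi_i^*$ is constant. We can therefore fix the $\theta_i$ one by one, by conditional expectations, so that $\Psi\le M^2$. Since $1+X\ge2^X$ on $[0,1]$, bounding each term of $\Psi$ by $M^2$ proves the lemma. ■

### 3.2 Repairing the Small Scales

**Sparse Partitions.** We use the following result of Busch, LaFortune and Tirthapura [3]. For every planar graph and every $r\ge1$, one can compute in polynomial time a family of vertex sets of diameter $O(r)$ such that every ball of radius $r$ lies in some set, and every vertex lies in $O(1)$ sets.

Let $T$ be the least positive integer with $2^T\ge2\log M$. For $k=0,\dots,T$, apply this result to the dual graph with $r=4\cdot2^k$. Assign each face to a set containing its ball of radius $r$, and group the faces by their assigned set. This gives a partition $\mathcal P_k$ of the faces. For absolute integer constants $\mu,\nu\ge1$:

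(P1) any two faces in a part of $\mathcal P_k$ are within distance $\nu2^k$;

(P2) every face is within distance $4\cdot2^k$ of at most $\mu$ parts of $\mathcal P_k$.

Property (P2) holds because a face within distance $r$ of a part belongs to the set that defined the part.

Choose a *center* face in each part, and let a part stand for its center inside $x[\cdot,\cdot]$. Finally, let $\mathcal P_{T+1}$ have the single part $\Omega$ consisting of all faces. This part has no center. Instead, for $U\in\mathcal P_T$ we define $x[\Omega,U]$ to be the value of $\xi^*$ at the center of $U$.

*Definition 4:* (Diamond; Zone.) Let $1\le k\le T$, and consider a tuple
$$\tau=(X,U,U',Y)\in\mathcal P_{k+1}\times\mathcal P_k\times\mathcal P_k\times\mathcal P_{k-1}.$$
Its *zone* $Z_\tau$ is the set of faces that are within distance $2^{k+1}$ of $X$, within $2^k$ of both $U$ and $U'$, and within $2^{k-1}$ of $Y$. If $Z_\tau\neq\emptyset$, we call $\tau$ a *diamond of level $k$* and put
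$$v_\tau=x[X,U]+x[U,Y]-x[X,U']-x[U',Y].$$
Let $A_\tau$ be the set of pairs $i$ with $(v_\tau)_i\ne0$. □

Put $\omega=10(\nu+1)$.

*Lemma 2:* (a) A diamond $\tau$ of level $k$ has $|A_\tau|\le\omega2^k$. (b) Every face is at distance less than $2^k$ from the zones of at most $\mu^4$ diamonds of level $k$.

*Proof:* (a) By (1) and $\xi^*\equiv\phi$, the vector $v_\tau$ is integral. So it suffices to bound its norm. Fix a face in $Z_\tau$. By (P1), a part of $\tau$ taken from $\mathcal P_j$, with $j\le T$, has its center within distance $(\nu+1)2^j$ of this face.

By (1), the two terms involving $Y$ have total norm at most $3(\nu+1)2^k$. If $k<T$, the two terms involving $X$ have total norm at most $6(\nu+1)2^k$. If $k=T$, Lemma 1 bounds the norm of their difference by $6(\nu+1)2^T+2^T$. In both cases $\|v_\tau\|\le\omega2^k$.

(b) A face at distance less than $2^k$ from $Z_\tau$ is within $3\cdot2^k$ of $X$, within $2\cdot2^k$ of $U$ and $U'$, and within $3\cdot2^{k-1}$ of $Y$. By (P2), each of the four parts has at most $\mu$ possibilities. ■

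**Rounding Algorithm.** Fix arbitrary orders on the parts and on the diamonds.

1) For each diamond $\tau$ of level $k$, give every $i\in A_\tau$ a *rank* $\operatorname{rk}_\tau(i)\in\{0,\dots,2^k-1\}$, using each rank at most $\omega$ times. Lemma 2(a) makes this possible.

2) For each face $a$, pair $i$ and level $1\le k\le T$, the *guide* of $(a,i,k)$ is the first diamond $\tau$ of level $k$ with
$$i\in A_\tau\quad\text{and}\quad\operatorname{dist}(a,Z_\tau)\le\operatorname{rk}_\tau(i).\tag{3}$$
Set $t_k(a,i)=\operatorname{rk}_\tau(i)$ for this diamond. If there is no guide, set $t_k(a,i)=0$.

3) Let $U_k(a,i)$ be the first part $U\in\mathcal P_k$ with
$$\operatorname{dist}(a,U)\le t_k(a,i).\tag{4}$$
The part containing $a$ qualifies, so one exists. Let $U_0(a,i)$ be the part of $\mathcal P_0$ containing $a$, and let $U_{T+1}(a,i)=\Omega$.

4) Writing $U_k$ for $U_k(a,i)$, define
$$\xi_i(a)=\sum_{k=0}^{T}x_i[U_{k+1},U_k]+x_i[U_0,a].\tag{5}$$
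Modulo one this telescopes to $\phi_i(a)$, so $\xi$ is a lifting. Compute its flow $z$, and route each pair $i$ on a simple path in the support of $z_i$.

**Approximation Proof.** Fix an edge $e$, and write $a=a_e$ and $b=b_e$. Call pair $i$ *critical at level $k$* if $(a,i,k)$ has a guide and $U_k(a,i)\ne U_k(b,i)$.

*Lemma 3:* At most $3\mu^5\omega$ pairs are critical at each level $k$.

*Proof:* The distances from $a$ and $b$ to any nonempty set of faces are integers that differ by at most one. We count two kinds of critical pairs.

First, suppose that $(b,i,k)$ has no guide, or has a different guide from $(a,i,k)$. Then some diamond $\tau$ with $i\in A_\tau$ satisfies (3) at exactly one of $a$ and $b$. This forces
$$\operatorname{rk}_\tau(i)=\min\{\operatorname{dist}(a,Z_\tau),\operatorname{dist}(b,Z_\tau)\}.$$
The rank is less than $2^k$, so Lemma 2(b) leaves at most $2\mu^4$ choices for $\tau$. Each choice determines the rank, and thus leaves at most $\omega$ choices for $i$.

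Second, suppose that both have the same guide $\tau$. There are at most $\mu^4$ choices for it. Some part $U$ satisfies (4) at exactly one of $a$ and $b$, so
$$\operatorname{rk}_\tau(i)=\min\{\operatorname{dist}(a,U),\operatorname{dist}(b,U)\}.$$
Then $\operatorname{dist}(a,U)\le2^k$, and (P2) leaves at most $\mu$ choices for $U$. Given $\tau$ and $U$, there are at most $\omega$ choices for $i$.

The total is at most $(2\mu^4+\mu^5)\omega$. ■

*Theorem 1:* Given unit flows for $m$ pairs in an undirected planar graph with $n$ vertices, the algorithm finds one path per pair in deterministic polynomial time. Each edge $e$ of the original graph lies on at most $\rho\,(y(e)+1)$ paths, where $\rho=O(\log\log(n+m))$.

*Proof:* There are $O(M^4)$ diamonds per level, so the running time is polynomial. Consider an edge $e$ of the preprocessed graph, with faces $a,b$ as above, and a pair $i$. Write $U_k=U_k(a,i)$ and $U'_k=U_k(b,i)$. By (4), both parts are within distance $2^k$ of $a$. Hence, for $1\le k\le T$,
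$$\tau_k=(U'_{k+1},U_k,U'_k,U_{k-1})$$
is a diamond whose zone contains $a$. Put
$$w=x[U'_1,U_0]+x[U_0,a]+x(e)-x[U'_1,U'_0]-x[U'_0,b].$$
In the sum of the vectors $v_{\tau_k}$, the mixed terms $x[U'_{k+1},U_k]-x[U'_k,U_{k-1}]$ telescope to $x[\Omega,U_T]-x[U'_1,U_0]$. Comparing with (2) and (5) gives
$$z_i(e)=w_i+\sum_{k=1}^T(v_{\tau_k})_i.\tag{6}$$

Suppose that $(v_{\tau_k})_i\ne0$. Then $U_k\ne U'_k$. Also, $\tau_k$ satisfies (3) at $a$, so $(a,i,k)$ has a guide. Thus $i$ is critical at level $k$.

By (1) and (P1), the vector $w$ is integral and
$$\|w\|\le(3\nu+2)+\nu+1+(3\nu+3)+\nu\le\omega.$$
It depends on $i$ only through $U'_1$, which has at most $\mu$ possibilities. So at most $\mu\omega$ pairs have $w_i\ne0$.

By (6) and Lemma 3, at most $\rho=\mu\omega+3\mu^5\omega T$ pairs have $z_i(e)\ne0$. Here $T=O(\log\log(n+m))$. Each original edge has at most $y(e)+1$ copies, which proves the bound. ■

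**Unequal Rates.** Suppose that pair $i$ sends a rate $r_i>0$ along the flow $x_i$. Put the pairs with $2^j\le r_i<2^{j+1}$ in class $j$. Apply Theorem 1 to each class, in the subgraph of edges that the class uses.

*Corollary 1:* The resulting paths carry a total rate of at most
$$4\rho\Big(\sum_ir_i|x_i(e)|+\max_{i:\,x_i(e)\ne0}r_i\Big)$$
on each edge $e$ used by the flows, and they use no other edge. Consequently, congestion minimization in undirected planar graphs, with arbitrary demands and edge capacities, has a deterministic $O(\log\log(n+m))$-approximation.

*Proof:* A class $j$ that uses $e$, with unit-flow load $y^j(e)$, contributes at most $2^{j+1}\rho(y^j(e)+1)$. Sum over these classes, noting that the additive terms form a geometric series.

For the second claim, guess a value $C$ between the optimal congestion and twice that number. Forbid pair $i$ on edges of capacity less than $r_i/C$, find a fractional routing of congestion at most $C$, and round it. ■

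## 4 Single-Path JRCAS with Pairwise Interference

Let $G$ be geometric and let the model be $(q,\lambda)$-local. We use nothing else about the model. Constants in this section depend only on $\sigma$ and $\delta$.

Although $G$ need not be planar, two links that pass close to each other can always be joined. In the next lemma, a link is viewed as a line segment and a node as a segment of length zero.

*Lemma 4:* If two links or nodes meet the closure of the same cell, then some endpoint of one equals or is linked to some endpoint of the other.

*Proof:* Choose points $p,p'$ of the two segments in the closed cell. Let $X,X'$ be independent random endpoints of the segments, with means $p,p'$. The segments have length at most one, so $\mathbf E|X-p|^2$ and $\mathbf E|X'-p'|^2$ are at most $1/4$. Therefore
$$\mathbf E|X-X'|^2\le|p-p'|^2+1/2\le2\delta^2+1/2\le\sigma^2.$$
Some choice of endpoints is thus within distance $\sigma$. ■

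**LP Formulation.** A single path through $u$ has rate at most $J(u)=\min\{K,I(u)\}$. For each pair $i$ and each value $t$ taken by $J$, we introduce a nonnegative $s_i$–$d_i$ flow of value $F_{i,t}\ge0$ that uses only nodes with $J(u)\ge t$. Let $F_i=\sum_tF_{i,t}$, and let $f(e)$ be the total of all these flows on link $e$. We maximize $\sum_iF_i$ subject to
$$\forall i,i',\quad F_i\ge\psi F_{i'}\tag{7}$$
$$\forall i,\quad\sum_tF_{i,t}/t\le1\tag{8}$$
$$\forall u,\quad\sum_{e\in N(u)}f(e)\le I(u)\tag{9}$$
$$\forall\text{ cells }Q,\quad\sum_{e=(u,v),\ u\in Q}f(e)\le qK.\tag{10}$$

Every single-path solution is feasible for this LP. Indeed, assign the flow of pair $i$ to the smallest value $t$ of $J$ on its path, which gives (8). Constraints (9) and (10) follow by averaging over slots. So the LP value is at least OPT.

**Approximation Algorithm.**

1) *Fix the rates.* Solve the LP, set $r_i=F_i/2$, and ignore pairs with $r_i=0$. By (8), the flows of pair $i$ with $t<r_i$ have total value at most $r_i$. Discard them and scale the rest down to value $r_i$. Write the result as $r_ix_i$, where $x_i$ is a unit flow. It visits only nodes with $J(u)\ge r_i$.

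2) *Form classes.* Put the pairs with $2^j\le r_i<2^{j+1}$ in class $j$. Let $x^j$ be the sum of their unit flows, and let $x^j(u)=\sum_{e\in N(u)}x^j(e)$. Then
$$\sum_j2^jx^j(e)\le f(e),\qquad x^j(u)>0\ \Rightarrow\ 2^j\le J(u).\tag{11}$$

3) *Round on the grid.* The *grid graph* joins cells that share a side. For each link $e=(u,v)$, fix a simple grid path $\pi(e)$ from the cell of $u$ to the cell of $v$, using only cells whose closures meet $e$. For a grid edge $h$, put
$$y^j(h)=\sum_{e:\,h\in\pi(e)}x^j(e).$$
Replacing each link $e$ by $\pi(e)$ turns the flows of class $j$ into unit flows between cells, with total load at most $y^j$. They lie in the planar graph formed by the terminal cells and the edges with $y^j(h)>0$, which has $O(n)$ vertices. Theorem 1 gives one grid path per pair, with $\rho=O(\log\log n)$. Edge $h$ is used by $n^j(h)\le\rho(y^j(h)+1)$ paths of class $j$.

4) *Assign links to grid edges.* For each $j$ and $h$ with $y^j(h)>0$, give every link $e$ with $h\in\pi(e)$ the weight $n^j(h)x^j(e)/y^j(h)$. View these weights as a flow of integer value $n^j(h)$ in the bipartite graph of senders and receivers. By integrality of network flows, we can round them to integers with the same sum and no larger support, while the total at each sender and each receiver rises at most to its ceiling. This gives a multiset of $n^j(h)$ links. Hand one to each grid path of class $j$ that uses $h$.

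5) *Build the paths.* For pair $i$, list $s_i$, the links handed to it in the order of its grid path, and $d_i$. Consecutive items meet the closure of a common cell. By Lemma 4, their endpoints induce a connected subgraph of $G$. Let $P_i$ be a simple $s_i$–$d_i$ path in this subgraph.

*Lemma 5:* Let $\ell(u)=\sum_{i:\,u\in P_i}r_i$. Then $\ell(u)=O(\rho I(u))$ for every node $u$, and $\sum_{u\in Q}\ell(u)=O(\rho qK)$ for every cell $Q$.

*Proof:* A node of $P_i$ is a terminal of pair $i$ or an endpoint of a link handed to it. Terminals contribute at most $I(u)$ at $u$, by (9). They contribute $O(qK)$ in $Q$, by (10) for the $O(1)$ cells within distance one of $Q$.

Now fix $u$, $j$ and $h$. Let $\chi$ be the total of $x^j(e)$ over links $e\in N(u)$ with $h\in\pi(e)$. Then $\chi\le\min\{x^j(u),y^j(h)\}$. The number of links at $u$ chosen in Step 4 is at most
$$\frac{n^j(h)}{y^j(h)}\,\chi+2\le\rho x^j(u)+\rho+2.$$
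It is zero unless $2^j\le I(u)$ and $h$ is one of $O(1)$ grid edges near $u$. By (9) and (11), these links contribute to $\ell(u)$ at most
$$O(1)\sum_{j:\,2^j\le I(u)}2^{j+1}\big(\rho x^j(u)+\rho+2\big)=O(\rho I(u)).$$

Similarly, only $O(1)$ grid edges $h$ can be assigned a link with an endpoint in $Q$. By (10) and (11), each contributes to $\sum_{u\in Q}\ell(u)$ at most
$$2\sum_{j:\,2^j\le K}2^{j+1}\rho\,(y^j(h)+1)=O(\rho qK).$$
■

**Link Schedule.** Let $\alpha(e)=\sum_{i:\,e\in P_i}r_i$. By Lemma 5, there is an integer $\Lambda=O(q\lambda^2\rho)$ with two properties. The links in $N(u)$ have total $\alpha$-value at most $\Lambda I(u)$. The links with senders within distance $\lambda$ of any one node have total $\alpha$-value at most $\Lambda K$.

We now use greedy placement, as in [1, 14]. Take $7|E|$ slots and $\lceil|E|\alpha(e)/\Lambda\rceil$ copies of each link $e$. Place each copy of $(u,v)$ in a slot where both $u$ and $v$ have a free interface, on a channel that has no sender within distance $\lambda$ of $u$ in that slot. Output this schedule, the paths $P_i$, and the rates $r_i/(7\Lambda)$.

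*Theorem 2:* Consider a geometric network with uniform link capacity, dynamic channel assignment, and a $(q,\lambda)$-local interference model. The algorithm runs in deterministic polynomial time and is an $O(q\lambda^2\log\log n)$-approximation for single-path JRCAS, for all $K$, $I(\cdot)$ and $\psi$. Under secondary interference the ratio is $O(\log\log n)$.

*Proof:* Rounding up adds at most $|E|$ copies in total. So at most $2|E|I(u)$ copies touch a node $u$, and at most $2|E|K$ copies have senders within distance $\lambda$ of it.

When a copy of $(u,v)$ is placed, at most $2|E|$ slots lack an interface at $u$, at most $2|E|$ lack one at $v$, and at most $2|E|$ have all channels blocked. Hence the placement succeeds. By Definition 2(b), every channel is interference-free in every slot.

Link $e$ has utilization at least $\alpha(e)/(7\Lambda)$, which supports the output rates. These rates equal $F_i/(14\Lambda)$. They satisfy the fairness constraint by (7), and their sum is at least $\mathrm{OPT}/(14\Lambda)$. ■

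**Comparison with Multi-Path Routing.** Suppose that all nodes have the same number $I\le K$ of interfaces. Then (8) only says $F_i\le I$, and the LP is also a relaxation of multi-path JRCAS. In this case Theorem 2 holds against the multi-path optimum. Under secondary interference, forbidding split flows therefore costs at most a factor $O(\log\log n)$ in throughput.

## 5 Single-Path JRCAS with Physical Interference

In this section $G$ is a unit-disk network. All nodes transmit with power $P$, and the power received at distance $d$ is $Pd^{-\gamma}$, with $\gamma>2$. A set of links with distinct senders is interference-free if, at each receiver, the signal is at least $\beta$ times the noise $N$ plus the power received from the other senders. We assume the noise margin $P\ge2\beta N$, which includes the case of zero noise. Constants may depend on $\beta$ and $\gamma$.

Let $\Delta\ge1$ be such that all nodes are at least $1/\Delta$ apart. *Length class* $j\ge0$ consists of the links with length in $(2^{-j-1},2^{-j}]$, and $g(L)$ is the number of nonempty classes.

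*Lemma 6:* (a) There is a constant $\lambda\ge3$ such that, for every $d\le1$, links of length at most $d$ with senders pairwise more than $\lambda d$ apart are interference-free.

(b) For any point $p$, an interference-free set has at most $q'=1+5^\gamma/\beta$ links $(u,v)$ with $|pu|\le2|uv|$.

*Proof:* (a) Fix one of the links, $(u,v)$. Its signal is at least $Pd^{-\gamma}$, and $N\le Pd^{-\gamma}/(2\beta)$. For each integer $t\ge1$, a packing argument shows that $O(t)$ senders lie at distance between $t\lambda d$ and $(t+1)\lambda d$ from $u$. Each of them is at least $t\lambda d/2$ from $v$. Since $\sum_tt^{1-\gamma}$ converges, the interference is $O(P(\lambda d)^{-\gamma})$. For a large constant $\lambda$, this is at most $Pd^{-\gamma}/(2\beta)$.

(b) Let the longest such link have length $d$. The senders of all the others are within $5d$ of its receiver. So there are at most $5^\gamma/\beta$ others. ■

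A cell contains $O(\Delta^2)$ nodes. With Lemma 6(a), this makes the model $(O(\Delta^2),O(1))$-local, and Theorem 2 gives the ratio $O(\Delta^2\log\log n)$. For large $\Delta$ we give a second algorithm.

**Planar Backbone.** Start with the edges of length at most one in the Delaunay graph of the nodes. For each length class $j$, lay a grid of squares of side $2^{-j}/16$. Among the class-$j$ edges joining any two given squares, keep only one. The kept edges form a planar graph $B$, and each is a link in both directions.

*Lemma 7:* For every link $(u,v)$ of length $d$, the graph $B$ has a $u$–$v$ path that stays within distance $2d$ of $u$.

*Proof:* We use induction on the finitely many link lengths. Following the Voronoi cells along the segment $uv$ gives a Delaunay path from $u$ to $v$ [8]. Each vertex of this path is a nearest node to some point of the segment, so it lies in the closed disk with diameter $uv$. In particular, the edges of the path have length at most $d$.

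For each such edge $ab$, the backbone has an edge $a'b'$ with $|aa'|,|bb'|\le d/4$. By induction, $B$ joins $a$ to $a'$ within distance $d/2$ of $a$, and likewise $b$ to $b'$. The resulting walk stays within $3d/2$ of $u$, and it contains the required path. ■

**Backbone Algorithm.** Let $I_0=\min\{K,I_{\min}\}$.

1) Find a fractional multicommodity flow in $B$ that maximizes $\sum_iF_i$, subject to (7), $F_i\le K$, and a load of at most $q'K$ on each edge.

2) Apply Corollary 1. This gives single paths with the same rates and load $O(\rho K)$ on each edge.

3) Within each length class $j$, color the directed backbone links greedily so that links of one color have senders more than $\lambda2^{-j}$ apart. Give each color of each class one slot, and activate its links on channels $1,\dots,I_0$.

4) Multiply all rates by the largest common factor that this schedule supports.

*Theorem 3:* Consider a unit-disk network with uniform link capacity and physical interference, with uniform power, $\gamma>2$ and $P\ge2\beta N$. The better of the two algorithms is a deterministic polynomial-time approximation for single-path JRCAS with ratio
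$$O\big(\min\{\Delta^2,\ g(L)\lceil K/I_{\min}\rceil\}\,\log\log n\big).$$

*Proof:* The first bound was shown above. For the second, take any feasible solution and replace each link by its path from Lemma 7. Let $p$ be an endpoint of a backbone edge. Every link $(u,v)$ rerouted over this edge satisfies $|pu|\le2|uv|$. By Lemma 6(b), these links have total utilization at most $q'K$. Every single-path rate is at most $K$, so the LP of Step 1 has value at least OPT.

By the construction of $B$, only $O(1)$ backbone links of class $j$ have senders within $\lambda2^{-j}$ of a given point. Step 3 therefore uses $O(g(L))$ slots. The links in a slot are node-disjoint, since $\lambda\ge3$, and they are interference-free by Lemma 6(a). So the schedule is valid, and it gives each backbone link utilization $\Omega(I_0/g(L))$.

The common factor in Step 4 is thus $\Omega(I_0/(g(L)\rho K))$. Scaling preserves fairness, and $K/I_0\le\lceil K/I_{\min}\rceil$. ■

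The backbone algorithm never retunes an interface, so its bound also holds for static channel assignment. When $K/I_{\min}$ is bounded, it replaces the factor $\log n$ in [1, Theorem 10] by $\log\log n$ on unit-disk networks. When both $\Delta$ and $K/I_{\min}$ are large, the bound of [1] may still be the smaller one.

## 6 Conclusions

We have shown that on geometric networks with uniform link capacity, the loss from rounding to single paths can be reduced from logarithmic to doubly logarithmic, deterministically and with the fairness constraint kept exactly. Our constants are large, and we have not tried to optimize them. The remaining factor $\log\log n$ is the number of scales repaired in Section 3. Whether Theorem 1 holds with a constant $\rho$ is left open. A constructive proof of that would give, through Section 4, a constant-factor approximation for single-path JRCAS on geometric networks under secondary interference.
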